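# Sample complexity of identifying higher-order interactions in logistic regression models

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** When all effects in a logistic model are small, multivariate synergy approximates the squared interaction parameters. A synergy of order $k$ can be estimated from roughly $4^k$ samples. This leaves open how many samples are needed to identify the interactions, and how large the effects may be before every method becomes expensive.

**Results:** We study models with $d\ge2m$ independent binary features and at most $m$ terms of order at most $k$, where $m$ is large. Nonzero parameters have magnitudes in $[b,C]$, with $b\le C/2$. For fixed $k\ge2$ and feature means bounded in magnitude by $\mu\le\min\{C,1/2\}$, the worst-case sample complexity is
$$\exp\big(\Theta(Cm^{1/2-1/(2k)}+\mu^2m)\big)\log d,$$
up to factors polynomial in $m$ and $1/b$. For uniform features and fixed $b,C$, the exponent is $2^{k/2}m^{1/2-1/(2k)+o(1)}$ throughout $2\le k\le\log_2m$. In particular, models with $2^k$ terms can need a number of samples doubly exponential in $k$. The lower bounds come from explicit models. The fixed-order upper bound rests on a reverse Littlewood–Offord inequality for polynomials of any fixed degree.

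**Conclusions:** Identifying interactions can be far harder than estimating their synergies. The lower bounds apply to every interaction measure, and constrained maximum likelihood matches their exponents to the precision stated.

**Keywords:** Logistic regression, Higher-order interaction, Feature selection, Sample complexity, Littlewood–Offord problem

## Background

Genetic association studies often model a binary phenotype by logistic regression, with products of markers representing epistasis. The candidate products are numerous, so they are commonly screened by a statistic such as multivariate synergy.

Xu, Qian, Yu, Zhang and Cui [1] gave this practice a theoretical basis. For independent uniform features and parameters bounded by $C$, they showed that the synergy of a set $S$ is $\beta_S^2/8+O(C^4)$, and they gave a version for biased features. They also showed that about $4^{|S|}/\delta^2$ samples, up to logarithmic factors, estimate it within $\delta$. They concluded that the cost of identification grows exponentially with the interaction order. Their expansion concerns $C\to0$ in a model of fixed size. We ask how far an identification guarantee can extend beyond that regime, using any method.

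For pairwise models, Xu, Qian, Liu and Cui [2] recovered acyclic interaction graphs with uniform features, and Shanmugam et al. [3] studied correlation screening. Methods for learning graphical models [4, 5] bound the log-odds by an $\ell_1$ norm. With $m$ terms, that reasoning costs $\exp(O(Cm))$ samples. Chandrasekaran and Klivans [6] used the typical size of the log-odds in random graphical models. For uniform features and fixed order, their idea leads to $\exp(O(C\sqrt m))$. Santhanam and Wainwright [7] obtained exponential lower bounds for Ising models from cliques, in which the variables are strongly dependent. Chardon, Lerasle and Mourtada [8] showed how the behavior of linear logistic regression depends on the mass near the decision boundary, including for binary designs.

In this paper we determine how the exponent depends on the interaction order. For uniform features it has order $Cm^{1/3}$ for triples, $Cm^{3/8}$ for quadruples, and $Cm$ at order $\log_2m$.

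The main difficulty is the upper bound at fixed order. We must show that the log-odds is often small, and that no competing model agrees with the true one on almost all such inputs. The linear case of our small-value inequality is classical, and a form of it is Lemma 3 of [2]. Arutyunyan and Kosov [9] proved related bounds for Gaussian polynomials, which have no lattice obstruction. Our proof adapts localized integration by parts from Malliavin calculus [10] and uses an anti-concentration theorem of Razborov and Viola [11].

## Methods

### System model

Let $X_1,\dots,X_d\in\{-1,1\}$ be independent, and write $x^S=\prod_{i\in S}x_i$. As in [1], the outcome $Y\in\{-1,1\}$ satisfies
$$\Pr(Y=1\mid X)=\sigma(Q(X)),\qquad Q(x)=\sum_{|S|\le k}\beta_Sx^S,\qquad \sigma(t)=\frac1{1+e^{-t}}.$$
Fix $0<b\le C/2$. Our class consists of the models in which:

- at most $m$ parameters, including the intercept, are nonzero;
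- each nonzero parameter satisfies $b\le|\beta_S|\le C$;
- $|\mathbb EX_i|\le\mu$ for all $i$.

The case $\mu=0$ is that of uniform features. Let $N^*$ be the least number of independent samples from which some procedure returns $\{S:\beta_S\ne0\}$ with probability at least $2/3$, for every model in the class.

The multivariate synergy of a nonempty set $S$ is
$$\mathcal S(X_S;Y)=\sum_{T\subseteq S}(-1)^{|S|-|T|}I(X_T;Y).$$
Polynomials are multilinear, and $\|\cdot\|$ is the $L^2$ norm under uniform features. Logarithms are natural unless marked. We will use the elementary relations
$$\mathrm{KL}\big(\mathrm{Ber}(\sigma(s))\,\|\,\mathrm{Ber}(\sigma(t))\big)=\int_s^t(t-u)\sigma'(u)\,du,\qquad \tfrac14e^{-|u|}\le\sigma'(u)\le e^{-|u|}.\tag{1}$$

### Number of samples needed for identification

We begin with a fixed order.

**Theorem 1** *For each $k\ge2$ there are positive constants $c,K,m_0$ with the following property. Let $m\ge m_0$, $d\ge2m$ and $0\le\mu\le\min\{C,1/2\}$, and put*
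$$\Lambda=Cm^{\frac12-\frac1{2k}}+\mu^2m.$$
*Then*
$$c\,b^{-2}e^{c\Lambda}\log d\ \le\ N^*\ \le\ m^K(1+b^{-4})\,e^{K\Lambda}\log d.$$

*Proof* The lower bound is proved in Results and the upper bound in Additional file 1. □

This gives the range of effect sizes for which a polynomial guarantee is possible.

**Corollary 2** *Fix $k\ge2$, and let $\mu=0$, $b=C/2$, $2m\le d\le m^{O(1)}$ and $m^{-O(1)}\le C\le1$. Then $N^*$ is polynomially bounded in $m$ if and only if*
$$C=O\big(m^{-\frac12+\frac1{2k}}\log m\big).$$

*Proof* Each bound of Theorem 1 is polynomial exactly when $\Lambda=O(\log m)$. □

When the order grows, a second factor enters the exponent.

**Theorem 3** *Let $\mu=0$ and fix $b$ and $C$. As $m\to\infty$, uniformly over $2\le k\le\log_2m$ and $d\ge2m$,*
$$\log\frac{N^*}{\log d}=2^{k/2}\,m^{\frac12-\frac1{2k}+o(1)}.$$
*If $m=2^k$ and $k$ is sufficiently large, then*
$$e^{C2^k/5}\log d\le N^*\le e^{3C2^k}\log d.$$

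*Proof* See Additional file 1. □

### Small values of the log-odds

By (1), samples with large $|Q(X)|$ say little about the parameters. The following quantity controls how close to zero $Q$ must come.

**Definition 4** The *resolution* $\lambda(Q)\ge0$ of $Q=\sum_S\beta_Sx^S$ is given by
$$\lambda(Q)^2=\max_U\frac1{|U|+1}\sum_{S\subseteq U}\beta_S^2,$$
where $U$ ranges over all sets of features, including the empty set.

A set of $u$ features contains at most $\min\{m,(u+1)^k\}\le m^{1-1/k}(u+1)$ terms. Hence every model in our class has
$$\lambda(Q)\le Cm^{\frac12-\frac1{2k}}.\tag{2}$$

**Theorem 5** *For each $k\ge1$ there is a constant $K$ such that the following holds. Let $Q\neq0$ have degree at most $k$ in $n\ge2$ independent uniform signs, and let $\lambda\ge\lambda(Q)$.*

*(a) $\Pr(|Q|\le K\lambda)\ge K^{-1}\min\{1,\lambda/\|Q\|\}$.*

*(b) If $P$ has degree at most $k$ in the same signs and has a coefficient of magnitude at least $1$, then*
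$$\Pr\big(|Q|\le K\lambda,\ |P|\ge n^{-K}\big)\ge n^{-K}.$$

*Proof* See Additional file 1. □

In general, both the radius and the probability in part (a) are optimal up to constants. Lemma 7 below shows this for the radius, and $Q=x_1+\dots+x_n$ shows it for the probability. Part (b) will be applied to the difference between two models.

## Results

We now construct the hard models. Each hides one relevant feature among many irrelevant ones.

**Lemma 6** *Let $d\ge32$, and let the polynomials $Q_0$ and $W\ne0$ together involve at most $d/2$ features. For each unused feature $v$, put $Q_v=Q_0+bWx_v$. Suppose these models have a common feature distribution and belong to the class. Define*
$$\gamma=\mathbb E\big[W^2e^{-(|Q_0|-b|W|)_+}\big].$$
*Then $N^*\ge 2\log d/(3b^2\gamma)$. Moreover, under $Q_v$, every set $S\ni v$ satisfies $|\mathcal S(X_S;Y)|\le2^{|S|-2}b^2\gamma$.*

*Proof* By (1), the divergence of one sample under $Q_v$ from one under $Q_0$ is at most $b^2\gamma/2$. Choose $v$ uniformly. Then $N$ samples carry at most $Nb^2\gamma/2$ nats about $v$. Identifying the terms identifies $v$, so Fano's inequality requires
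$$Nb^2\gamma/2\ge\tfrac23\log(d/2)-\log2\ge\tfrac13\log d.$$

The synergy is a signed sum of the $2^{|S|-1}$ quantities $I(X_v;Y\mid X_T)$ with $T\subseteq S\setminus\{v\}$. By independence, each is at most $I(X_v;Y\mid X_{-v})$, where $X_{-v}$ denotes all other features. Since $Q_0$ does not involve $v$, this is at most the divergence above. □

### Uniform features

Let $e_j(z)=\sum_{|S|=j}z^S$. This polynomial has mean zero, yet for suitable numbers of variables it never comes near zero.

**Lemma 7** *Fix $j\ge2$. For every sufficiently large real $n_0$ there is an integer $n\le n_0$ such that*
$$|e_j(z)|\ge c_jn_0^{(j-1)/2}\quad\text{for all }z\in\{-1,1\}^n,$$
*where $c_j>0$ depends only on $j$.*

*Proof* Put $s=\sum_iz_i$. Counting monomials gives $se_i=(i+1)e_{i+1}+(n-i+1)e_{i-1}$. Therefore $i!\,n^{-i/2}e_i=h_i(s/\sqrt n)$, where $h_0=1$, $h_1(u)=u$ and
$$h_{i+1}(u)=uh_i(u)-i\Big(1-\frac{i-1}n\Big)h_{i-1}(u).$$
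So $h_j$ is monic, and its coefficients are within $O(1/n)$ of those of the Hermite polynomial $\mathrm{He}_j$. The roots $\xi_1,\dots,\xi_j$ of $\mathrm{He}_j$ are real and simple. It follows that
$$e_j=\frac1{j!}\prod_{a=1}^j(s-s_a),\qquad s_a=\sqrt n\,\xi_a+O(n^{-1/2}).$$

Consider $t\in[\sqrt{n_0}/2,\sqrt{n_0}-1]$. For each $\xi_a\ne0$, the proportion of $t$ for which $t\xi_a$ is within $1/(4j)$ of an integer tends to $1/(2j)$. Some $t$ therefore avoids all these events. Choose an odd $n$ with $|n-t^2|\le1$, so that $\sqrt n=t+o(1)$.

Now $s$ is always odd. Every $s_a$, including one arising from $\xi_a=0$, is at distance at least $1/(8j)$ from the odd integers. The $s_a$ are also separated by $\Omega(\sqrt n)$. Thus all factors have magnitude at least $1/(8j)$, and all but at most one have magnitude $\Omega(\sqrt n)$. □

We amplify this gap with $r\ge0$ further features. Let
$$\Gamma(u)=\prod_{i=1}^r(1+u_i),\qquad Q_0=C\,\Gamma(u)\,e_j(z),\qquad W=\Gamma(u)\,z_1\cdots z_{j-1}.$$
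Each $Q_v$ has order $r+j$ and $2^r\big(\binom nj+1\big)$ terms, all with coefficient $C$ or $b$. The factor $\Gamma$ equals $2^r$ with probability $2^{-r}$ and vanishes otherwise. Hence
$$\gamma\le2^r\exp\big(-2^r(C\min|e_j|-b)\big).\tag{3}$$

Suppose that $j\ge2$, that $r+j\le k$, and that $m/2^r$ is at least a large constant $m_j$. Apply Lemma 7 with $n_0=(m/2^r)^{1/j}$. The models $Q_v$ have at most $m$ terms, and $Q_0$ uses at most $m\le d/2$ features. Lemma 6 gives
$$N^*\ge\frac{2\log d}{3b^22^r}\exp\big(c_j'\,C\,2^{r/2}m^{\frac12-\frac1{2j}}\big)\tag{4}$$
for a constant $c_j'>0$.

When $m=2^k$, take instead $j=n=1$ and $r=k-1$. Since $b\le C/2$, (3) gives
$$N^*\ge\frac{\log d}{b^22^k}\exp(C2^k/4).\tag{5}$$
This model has an interaction of order $k$ with coefficient $b$. By Lemma 6, its synergy has magnitude at most $(b^2/8)\,4^k\exp(-C2^k/4)$, whereas the leading term in [1] is $b^2/8$.

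These examples do not rely on a rare outcome. For odd $j$, negating $z$ and $x_v$ negates $Q_v$, so $\Pr(Y=1)=1/2$.

### Biased features

Let $z_0$ be uniform, and let $z_1,\dots,z_{m-1}$ have mean $\mu\le\min\{C,1/2\}$. Put
$$s=z_1+\dots+z_{m-1},\qquad Q_0=Cz_0s,\qquad W=z_0.$$
Each $Q_v$ is a star with $m$ edges, and its outcome is balanced. We have $(|Q_0|-b)_+\ge\mu(s-1)$. Hoeffding's lemma therefore gives
$$\gamma\le e^{\mu-\mu^2(m-1)/2}\le2e^{-\mu^2m/2},$$
and so
$$N^*\ge\frac{\log d}{3b^2}\,e^{\mu^2m/2}.\tag{6}$$

The geometric mean of (6) and (4), with $j=k$ and $r=0$, is the lower bound of Theorem 1.

## Discussions

These bounds are consistent with the expansion and the estimation theorem of [1]. Synergies of a fixed order remain easy to estimate to a fixed accuracy. In the hard models, however, the synergy of a true interaction is exponentially small, and no other statistic can make up the loss. The star example also shows that the polynomial guarantee of [2] for acyclic graphs cannot extend to features with a fixed nonzero bias.

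The results concern the worst case, and typical genetic models may be much easier. We have not determined the best constants in the exponent of Theorem 1, and Theorem 3 leaves a factor $m^{o(1)}$ at intermediate orders. Our estimator searches over supports. For uniform features a convex program can replace it, as shown after Lemma 10.

## Conclusions

For independent features, we have bounded the sample complexity of identifying logistic interactions from both sides. At fixed order, under the assumptions of Theorem 1, the exponents agree up to a constant factor. For uniform features and fixed effect sizes, they agree up to $m^{o(1)}$ at every order from $2$ to $\log_2m$. At the top of this range, identification needs doubly exponentially many samples in the order.

## Additional file 1: Lemmas and proofs of Theorems 1, 3 and 5

### Preliminaries

Until the proof of Theorem 5 is complete, features are uniform and constants depend only on $k$. Let $x^{\oplus i}$ be $x$ with coordinate $i$ flipped. Write $f=E_if+x_iD_if$, where $E_if$ and $D_if$ do not depend on $x_i$. For vector-valued $f$, $|f|$ is the Euclidean length and $\|f\|^2=\mathbb E|f|^2$.

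For scalar or vector polynomials $f,g$ of degree at most $k$,
$$\sum_i\|D_if\|^2\le k\|f\|^2,\qquad \mathbb E|f|^2|g|^2\le9^k\|f\|^2\|g\|^2,\qquad \mathbb E|f|\ge3^{-k}\|f\|.\tag{7}$$
The first follows from Parseval's identity. The second follows by applying Cauchy–Schwarz and Bonami's inequality $\mathbb Ef^4\le9^k\|f\|^4$ [13] to each pair of coordinates. The third then follows from Hölder's inequality.

If $h_i$ is any function that does not depend on $x_i$, then $\mathbb E[x_ix_jh_ih_j]=\mathbb E[D_jh_i\,D_ih_j]$ for $i\ne j$. Consequently
$$\Big\|\sum_ix_ih_i\Big\|^2\le\sum_i\Big(\|h_i\|^2+\sum_j\|D_jh_i\|^2\Big).\tag{8}$$

Fix the constants
$$a=3^{-k}/8,\qquad M=\sqrt{k+1}/a,\qquad L=3^k\sqrt{7(4k+1)}/a.$$
Given $Q$ and $\lambda$, call $H=\{i:\|D_iQ\|>M\lambda\}$ the set of *hubs*. For a polynomial $f$, let $f_H$ be the sum of its terms supported in $H$, including the constant term.

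### Crossing zero by small steps

**Lemma 8** *Let $Q$ have degree at most $k$, and let $\lambda>0$ satisfy $\lambda\ge\lambda(Q)$. Let $B$ be a vector polynomial of degree at most $k$ with $\|B\|\le1$. Let $G$ be an event determined by the hubs, with $\Pr(G)\ge1-a^2$. Then, for a constant $K$,*
$$\Pr(G,\ |Q|\le K\lambda,\ |B|\le K)\ge\frac{\lambda}{K\max\{\lambda,\|Q\|\}}.$$

*Proof* Put $\nu=\|Q\|$ and $\rho=LM\lambda$. If $a\nu\le\rho$, Chebyshev's inequality gives probability at least $1/4$ to $G\cap\{|Q|\le2\rho/a,\ |B|\le2\}$. So assume $a\nu>\rho$.

*Step 1: the hubs carry little weight.* By (7), $|H|\le k\nu^2/(M\lambda)^2$. Since also $\lambda\le\nu/M$, Definition 4 gives
$$\|Q_H\|^2\le\lambda^2(|H|+1)\le(k+1)\nu^2/M^2=a^2\nu^2.$$
Assign each remaining term to one of its variables outside $H$. This writes
$$Q=Q_H+\sum_{i\notin H}x_iw_i,\qquad \sum_i\|w_i\|^2\le\nu^2,$$
where $w_i$ does not depend on $x_i$.

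*Step 2: cutting off large steps.* Define the vector polynomials
$$A=\Big(B,\ \frac{(D_jQ)_j}{\sqrt k\,\nu},\ \frac{(w_j)_j}{\nu}\Big),\qquad F_i=\Big(\frac{D_iQ}{M\lambda},\ A|_{x_i=1},\ A|_{x_i=-1}\Big)\quad(i\notin H).$$
Then $\|A\|^2\le3$ and $\|F_i\|^2\le7$. Put $\theta_i=\min\{1,|F_i|/L\}$ and $h_i=\theta_iw_i$. Neither depends on $x_i$. Pointwise,
$$|h_i|\le\frac{|F_i||w_i|}L,\qquad |D_jh_i|\le\frac{|F_i||D_jw_i|+|w_i(x^{\oplus j})||D_jF_i|}L.$$
By (7),
$$\|h_i\|^2\le\frac{7\cdot9^k}{L^2}\|w_i\|^2,\qquad \sum_j\|D_jh_i\|^2\le\frac{28k\,9^k}{L^2}\|w_i\|^2.$$
Hence (8) and the choice of $L$ give $\|\sum_ix_ih_i\|\le a\nu$.

*Step 3: integration by parts.* Let $\phi(t)$ be $t/\rho$ clipped to $[-1,1]$, and put $g=\mathbf 1_G\,\phi(Q)$. Since $t\phi(t)\ge|t|-\rho$, (7) and Cauchy–Schwarz give
$$\mathbb E[gQ]\ge\mathbb E|Q|-\mathbb E[\mathbf 1_{G^c}|Q|]-\rho\ge6a\nu.$$
Subtract the contributions of $Q_H$ and $\sum_ix_ih_i$, each at most $a\nu$. We obtain
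$$4a\nu\le\sum_{i\notin H}\mathbb E[g\,x_i(1-\theta_i)w_i]=\sum_{i\notin H}\mathbb E[(D_ig)(1-\theta_i)w_i].\tag{9}$$

For $i\notin H$ we have $D_ig=\mathbf 1_GD_i(\phi(Q))$, so $|D_ig|\le|D_iQ|/\rho$. Suppose the $i$th integrand on the right of (9) is nonzero at $x$. Then $x\in G$ and $|F_i|<L$, which gives $|A(x)|<L$ and $|D_iQ|<\rho$.

The values $Q(x)$ and $Q(x^{\oplus i})$ thus differ by less than $2\rho$ and have different images under $\phi$. Hence $|Q(x)|\le3\rho$. All the integrands are therefore supported on
$$T=G\cap\{|Q|\le3\rho,\ |A|\le L\}.$$
On $T$, Cauchy–Schwarz gives $\sum_i|D_iQ||w_i|\le\sqrt kL^2\nu^2$. By (9),
$$\Pr(T)\ge\frac{4a\rho}{\sqrt kL^2\nu}.$$
Since $|B|\le|A|$, the lemma follows. □

### Making a polynomial rarely small

We use the following theorem of Razborov and Viola [11], as stated in [12, Theorem 1.3]. Suppose a polynomial of degree $\ell$ in independent uniform signs has $q$ terms of degree $\ell$ on pairwise disjoint sets, each with coefficient of magnitude at least $1$. Then it lies in any given open interval of length $1$ with probability $O(q^{-1/(\ell2^{\ell+1})})$.

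**Lemma 9** *For each $\ell\le k$ there is a constant $t$ with the following property. Let $P$ have degree at most $\ell$ in at most $n$ variables, where $n\ge2$, and have a coefficient of magnitude at least $1$. Then one can fix at most $t$ variables so that the restricted polynomial satisfies $\Pr(|P|\ge n^{-t})\ge1-a^2$.*

*Proof* For $\ell=0$ take $t=0$. Otherwise let $t'$ be the constant for $\ell-1$, and put $\eta=n^{-\ell-t'-1}$. Choose $q$ so that the Razborov–Viola bound is at most $a^2$.

Take a maximal family of disjoint $\ell$-sets whose coefficients have magnitude at least $\eta$. If it has at least $q$ members, then $\Pr(|P|<\eta/2)\le a^2$, and nothing needs fixing.

Otherwise its union $U$ has fewer than $\ell q$ elements. Let $S$ carry a coefficient of magnitude at least $1$. Under a random assignment to $U$, the coefficient of $x^{S\setminus U}$ has mean square at least $1$. Fix an assignment for which its magnitude is at least $1$.

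The remaining terms of degree $\ell$ are original terms disjoint from $U$. By maximality their coefficients have magnitude below $\eta<1$, and their sum is bounded by $n^\ell\eta\le n^{-t'}/2$. Apply the induction hypothesis to the part of lower degree. In both cases $t=t'+\ell q+\ell+2$ suffices. □

### Proof of Theorem 5

Part (a) is Lemma 8 with $B=0$ and $G$ the whole cube.

For part (b), we prove a stronger claim by induction on $\ell\le k$. Let $Q,\lambda,B$ be as in Lemma 8. Let $P$ have degree at most $\ell$ and a coefficient of magnitude at least $1$. If together they involve at most $n$ variables, then
$$\Pr\big(|Q|\le K_\ell\lambda,\ |B|\le K_\ell,\ |P|\ge n^{-K_\ell}\big)\ge n^{-K_\ell}\tag{10}$$
for a constant $K_\ell$. Definition 4 gives $\|Q\|\le\lambda\sqrt{n+1}$. So Lemma 8 always yields probability at least $1/(K\sqrt{n+1})$, which settles $\ell=0$.

For $\ell\ge1$, fix variables as in Lemma 9. This assignment has probability at least $2^{-t}$, so it increases $\|B\|^2$ by a factor of at most $2^t$. For a set $U$ of remaining variables, the sum of squared coefficients of $Q$ inside $U$ has average at most $\lambda^2(|U|+t+1)$ over assignments. The restricted $Q$ therefore has squared resolution at most $2^t(t+1)\lambda^2$.

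After rescaling $\lambda$ and $B$ by constants, it suffices to prove (10) under the assumption $\Pr(|P|\ge n^{-t})\ge1-a^2$. Define the hubs $H$ from the restricted $Q$ and the new $\lambda$. Put $\eta=n^{-t}/(3(n+1)^k)$.

*Case 1: every term of $P$ not supported in $H$ has coefficient of magnitude below $\eta$.* Then $|P-P_H|\le n^{-t}/3$ everywhere. The event $G=\{|P_H|\ge2n^{-t}/3\}$ is determined by the hubs and has probability at least $1-a^2$. On $G$ we have $|P|\ge n^{-t}/3$. Lemma 8 gives (10).

*Case 2: for some $i\notin H$, the polynomial $D_iP/\eta$ has a coefficient of magnitude at least $1$.* Apply the induction hypothesis to
$$Q'=E_iQ,\qquad P'=D_iP/\eta,\qquad B'=\frac1{\sqrt3}\Big(\frac{D_iQ}{M\lambda},\ B|_{x_i=1},\ B|_{x_i=-1}\Big).$$
This is allowed because $\lambda(Q')\le\lambda$, $\deg P'\le\ell-1$ and $\|B'\|\le1$. The resulting event does not depend on $x_i$. On it, both values of $x_i$ give
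$$|Q|\le(1+\sqrt3M)K_{\ell-1}\lambda,\qquad |B|\le\sqrt3K_{\ell-1}.$$
At least one value gives $|P|\ge|D_iP|\ge\eta\,n^{-K_{\ell-1}}$. Requiring that value loses a factor of at most $2$ in probability, and (10) follows.

Taking $\ell=k$ and $B=0$ proves (b). □

### From small values to identification

The next lemma follows the route from excess risk to parameter error used in [4, 5].

**Lemma 10** *Let $R\ge0$ and $\eta,\pi\in(0,1]$. Suppose every model $Q$ in the class satisfies*
$$\Pr(|Q|\le R,\ |P|\ge\eta)\ge\pi$$
*whenever $P$ has degree at most $k$, has a coefficient of magnitude at least $1$, and together with $Q$ involves at most $2km$ features. Then*
$$N^*\le\big\lceil72C^2m^2\Delta^{-2}\log(2(d+1)^k)\big\rceil,\qquad \Delta=\pi e^{-R}\min\{b\eta,1\}^2/22.$$

*Proof* Let $\hat Q$ minimize the empirical logistic loss over the log-odds polynomials in the class. Their coefficient vectors have $\ell_1$ norm at most $Cm$ and dimension at most $(d+1)^k$. The loss is $1$-Lipschitz. Symmetrization, contraction and the Rademacher bound for an $\ell_1$ ball [14, Chapter 26] bound the expected excess risk by
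$$2Cm\sqrt{2\log(2(d+1)^k)/N}.$$

The excess risk is the mean divergence of the true conditional law from the fitted one. By (1), it is at least
$$\tfrac1{22}\,\mathbb E\big[e^{-|Q|}\min\{|\hat Q-Q|,1\}^2\big].$$
If $\hat Q$ has the wrong support, the hypothesis applies to $P=(\hat Q-Q)/b$. The excess risk is then at least $\Delta$. Markov's inequality completes the proof. □

For uniform features one may instead minimize over the whole $\ell_1$ ball and threshold at $b/2$. To see this, suppose the error at $S$ is at least $b/2$, and let $V$ be the set of features in $Q$. The coefficient of $x^{S\cap V}$ in $\hat Q-Q$ is a function of the features outside $V$. It has mean square at least $b^2/4$ and is bounded by $2Cm$. Its magnitude is therefore at least $b/4$ with probability at least $b^2/(5Cm)^2$. Conditioning on those features gives the same argument, with $\Delta$ reduced by a factor polynomial in $Cm/b$.

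### Proof of the upper bound in Theorem 1

Put $n=2km$. By (2) and Theorem 5(b), the event $T$ in Lemma 10 has uniform probability at least $n^{-K}$ when $R=KCm^{1/2-1/(2k)}$ and $\eta=n^{-K}$.

This event depends on at most $n$ features. Cauchy–Schwarz on those features gives
$$\Pr\nolimits_{\rm unif}(T)^2\le\Pr(T)\prod_i\frac1{1-(\mathbb EX_i)^2}\le\Pr(T)\,e^{2\mu^2n}.$$
Apply Lemma 10 with $\pi=n^{-2K}e^{-2\mu^2n}$, and absorb $C^2\le e^{2\Lambda}$ into the exponential factor. □

### Proof of Theorem 3

We first prove an upper bound valid at every order. It combines the maximal-monomial argument of [4] with a bound on the typical log-odds, in the spirit of [6].

Let $P=\sum_Sp_Sx^S$ be as in Lemma 10, and put $n=2km$. Choose $S$ to maximize $|p_S|(3n)^{|S|}$. Then $|p_S|\ge(3n)^{-k}$, and everywhere
$$\Big|\sum_{T\supseteq S}p_Tx^{T\setminus S}\Big|\ge|p_S|\Big(2-\big(1+\tfrac1{3n}\big)^n\Big)\ge\frac{|p_S|}2.$$
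The sum on the left is the average of $x^SP(x)$ over the coordinates in $S$. Hence $|P|\ge(3n)^{-k}/2$ with probability at least $2^{-k}$.

By Chebyshev's inequality, $|Q|>C\sqrt{2^{k+1}m}$ with probability at most $2^{-k-1}$. Lemma 10, with $\pi=2^{-k-1}$ and $k\le\log_2m$, now gives
$$\log\frac{N^*}{\log d}\le2\sqrt2\,C\,2^{k/2}\sqrt m+O(\log^2m).\tag{11}$$
Together with (5), this proves the claim for $m=2^k$.

For the general claim, fix $j\ge2$. The orders $2\le k<j$ are covered by Theorem 1. For $k\ge j$, use (4) with
$$r=\min\{k-j,\ \lfloor\log_2(m/m_j)\rfloor\}.$$
Since $2^k\le m$, the difference $k-r$ is bounded in terms of $j$. For large $m$ this yields
$$\log\frac{N^*}{\log d}\ge c_j''\,C\,2^{k/2}m^{\frac12-\frac1{2j}}$$
with $c_j''>0$. Both this bound and (11) are within a factor $O(m^{1/(2j)})$ of $2^{k/2}m^{1/2-1/(2k)}$, with constants depending only on $j,b,C$. Since $j$ is arbitrary, the theorem follows. □
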